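# Convergence analysis for multilevel parallel-in-time solution of linear hyperbolic systems: exact factors for V-cycles

Claude

*Autonomous unpublished manuscript*

**Summary.** For linear systems of PDEs, reduction analysis bounds one two-level iteration of Parareal or multigrid-reduction-in-time (MGRIT). It requires simultaneously diagonalizable time integrators and loses an eigenvector condition number. This paper treats V-cycles with any number of levels and iterations, using F- or FCF-relaxation. For time-independent integrators, the coarsest of which has spectral radius below one, we determine the long-time convergence factor exactly from a matrix polynomial built in one step per level. Neither commutativity nor diagonalizability is needed. When the integrators are bounded rational functions of one spatial operator, we prove a finite-time bound that contains the two-level bound, and whose condition number becomes one in any inner product in which the operator is dissipative. For F-relaxation and contractive integrators, a worst-case scalar factor below one remains valid when the dissipative operator changes arbitrarily between coarsest time intervals. For implicit Euler with factor-2 coarsening, the worst-case factor over all dissipative operators is $1/2$ for two levels and lies in $[3/4,\,0.858]$ for three. It exceeds one from four levels on with F-relaxation, and for all sufficiently deep hierarchies with FCF-relaxation.

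## 1 Introduction

Parareal [1] and MGRIT [2] compute all time steps of an evolution problem concurrently, by correcting local time stepping on coarser temporal grids. The coarsest grid is traversed sequentially, so large-scale parallelism calls for many levels. For hyperbolic problems, added levels tend to slow convergence, and it is important to know by how much.

Mode analysis addresses such questions through space-time local Fourier analysis (LFA), semi-algebraic mode analysis [3], and reduction analysis [4]. De Sterck, Friedhoff, Howse, and MacLachlan [5] compared these tools and extended the last to systems. Suppose that a matrix $U$ diagonalizes the $q\times q$ Fourier symbols of the fine and coarse integrators, with eigenvalues $\lambda_l$ and $\mu_l$. Their lemma for systems states that, on this Fourier mode, the two-level coarse-grid iteration matrix satisfies

$$
\|E_\Delta\|_2\le\kappa(U)\max_l\ |\lambda_l|^{\nu m}\,|\lambda_l^m-\mu_l|\,\frac{1-|\mu_l|^{N-\nu}}{1-|\mu_l|}. \tag{1}
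$$

Here, $m$ is the coarsening factor, $N$ is the number of coarse intervals, and $\nu=0$ or $1$ for F- or FCF-relaxation.

The two-level case is now well understood. Southworth [6] and Southworth et al. [7] obtain asymptotically tight bounds for time-independent integrators without diagonalizability, and De Sterck et al. [8] give two-level LFA in closed form. For time-dependent problems, [6] gives sufficient conditions under simultaneous diagonalizability, and [7] expresses the norm through a singular value of a space-time matrix. The closest multilevel work is that of Hessenthaler et al. [9], who assume simultaneous diagonalizability and retain $\kappa(U)$ in the Euclidean norm. They bound single iterations, numerically or by formulae for small numbers of levels, and propose approximate V-cycle factors. They also observe that convergence for the wave equation deteriorates as levels are added. A recent three-level analysis for stochastic equations [10] likewise uses modal bounds.

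We improve (1) in three directions. Theorem 1 gives the exact long-time factor of a V-cycle of any depth, for arbitrary time-independent integrators with a stable coarsest one. Theorem 2 extends (1) itself to all depths and iteration counts, for integrators that are rational functions of one operator, and replaces $\kappa(U)$ by a spectral-set constant. Theorem 3 shows that, for F-relaxation, the scalar prediction also governs noncommuting dissipative operators that vary arbitrarily between coarsest intervals. Theorem 4 evaluates these results for implicit Euler.

The main observation is that the iterates of a V-cycle are Taylor partial sums of the solution of one perturbed time-stepping scheme. In the scalar two-level case, this is the binomial formula for Parareal used by Bal [11] and by Staff and Rønquist [12]. Generating functions were applied to Parareal by Gander and Hairer [13] and to further methods by Gander et al. [14]. Those works sum error norms over the time index, whereas we sum the corrections themselves over the iteration index. The use of von Neumann's inequality for time integrators is classical [15].

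Section 2 introduces the model problems, and Section 3 the algorithms. Section 4 develops the analysis, which Section 5 applies to implicit Euler. Section 6 concludes.

## 2 Model problems

We consider semi-discretizations $u_t+\mathcal Lu=b$ on $\mathbb C^q$, equipped with a fixed inner product, and write $W=\Delta t\,\mathcal L$. For $0<\gamma\le\infty$, let $\mathcal W_\gamma$ be the class of matrices, of any size, with

$$
\operatorname{Re}\langle Wv,v\rangle\ge\frac{1}{2\gamma}\|Wv\|^2\quad\text{for all }v .
$$

The scalars in this class form the set $\Omega_\gamma$, which is the disc $|z-\gamma|\le\gamma$ or, for $\gamma=\infty$, the closed right half-plane. For finite $\gamma$, the condition is equivalent to $\|I-W/\gamma\|\le1$. The class $\mathcal W_\infty$ consists of all problems whose energy does not increase, which we call dissipative.

### 2.1 Linear advection

First-order upwinding with CFL number $\gamma$ gives $W=\gamma(I-\Pi)$, where $\Pi$ is a shift, so $W\in\mathcal W_\gamma$. With an inflow boundary, $W$ is a single Jordan block, and (1) does not apply.

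Upwinding for a discretely divergence-free velocity on a uniform periodic mesh has the same form. There, $\gamma$ bounds the cell CFL numbers and $\Pi$ is doubly stochastic, hence a contraction. Operators belonging to different velocity fields do not commute in general.

### 2.2 Linear elasticity

The discretization of incompressible elasticity in [5] has positive definite mass and stiffness matrices $\mathsf M$ and $\mathsf K$, density $\varrho$, and stiffness $\mu$. Let $V$ be the space of discretely divergence-free velocities. Define $\mathsf K_Vu\in V$ by $\chi^*\mathsf M\mathsf K_Vu=\chi^*\mathsf Ku$ for all $\chi\in V$. For velocity $v\in V$ and displacement $u$, eliminating the pressure gives implicit Euler with

$$
W(v,u)=\Delta t\,\big((\mu/\varrho)\mathsf K_Vu,\,-v\big).
$$

In the energy norm $(\varrho\,v^*\mathsf Mv+\mu\,u^*\mathsf Ku)^{1/2}$, we have $\langle W(v,u),(v,u)\rangle=\Delta t\,\mu\,(v^*\mathsf Ku-u^*\mathsf Kv)$. This is purely imaginary, so $W\in\mathcal W_\infty$.

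## 3 Parallel-in-time methods

### 3.1 The grid hierarchy

Measure time in units of $\Delta t$. Fix integers $m\ge2$ and $L,N\ge1$, and set $M=m^L$. The $L+1$ grids are

$$
G_\ell=\{0,m^\ell,2m^\ell,\dots,MN\},\qquad 0\le\ell\le L .
$$

Each level-$\ell$ interval, $[t-m^\ell,t]$ with $0<t\in G_\ell$, carries a $q\times q$ integrator $\Phi_\ell$, which may depend on the interval. For $\ell\ge1$, let $F_\ell$ be the time-ordered product of the $m$ integrators $\Phi_{\ell-1}$ across it, and let $H_\ell=F_\ell-\Phi_\ell$.

Grid functions vanish at negative times and are extended by zero to finer grids. On $G_\ell$, define

$$
(A_\ell v)(t)=v(t)-\Phi_\ell v(t-m^\ell),\qquad (S_\ell v)(t)=F_\ell v(t-m^\ell),\qquad (D_\ell v)(t)=H_\ell v(t-m^\ell).
$$

The system to be solved is $A_0u=g$. The Schur complement of $A_{\ell-1}$ on $G_\ell$ is $I-S_\ell=A_\ell-D_\ell$.

### 3.2 Parareal and multigrid-reduction-in-time

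On level $\ell-1$, the C-points are those in $G_\ell$, and the others are F-points. Let $R_I$ denote injection, and let $P_\ell$ denote ideal interpolation, which time-steps from each C-point across the following F-points. Let $Q_\ell r$ vanish at C-points and solve $A_{\ell-1}v=r$ at F-points. Ideal restriction is $R_\ell=R_I(I-A_{\ell-1}Q_\ell)$. These definitions give

$$
I=Q_\ell A_{\ell-1}+P_\ell R_I,\qquad R_\ell A_{\ell-1}=(I-S_\ell)R_I. \tag{2}
$$

On functions supported in $G_\ell$, $Q_\ell$ is zero and $R_\ell$ is injection.

With $\nu=0$ for F-relaxation and $\nu=1$ for FCF-relaxation, the V-cycle is $u^{k+1}=u^k+B_0(g-A_0u^k)$, where

$$
B_L=A_L^{-1},\qquad B_{\ell-1}=Q_\ell+P_\ell\,(\nu I+B_\ell S_\ell^\nu)\,R_\ell. \tag{3}
$$

Parareal is the case $L=1$, $\nu=0$. By (2), the iteration matrices $E_\ell=I-B_\ell A_\ell$ satisfy

$$
E_L=0,\qquad E_{\ell-1}=P_\ell\,(E_\ell+B_\ell D_\ell)\,S_\ell^\nu R_I. \tag{4}
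$$

For $L=1,2$, these are the two-level and three-level V-cycle matrices of [5]. We write $E=E_0$ and $E_\Delta=(E_1+B_1D_1)S_1^\nu$, so that $E^k=P_1E_\Delta^kR_I$. The norm $\|\cdot\|_2$ is the $\ell^2$-norm in time over the chosen spatial norm.

Since $E$ is strictly lower triangular, the iteration terminates for each fixed $N$. The relevant long-time *convergence factor* is therefore

$$
\lim_{k\to\infty}\Big(\sup_N\|E^k\|_2\Big)^{1/k}.
$$

## 4 Mode analysis tools for multilevel cycles

### 4.1 The V-cycle as a time-stepping scheme

We first remove the recursion from (3). Given functions $x_j$ on $G_j$, write $d_\ell=\sum_{j\ge\ell}D_jx_j$ for $\ell\ge1$, with $d_{L+1}=0$. Note that $d_\ell$ is supported in $G_\ell$. Consider the system

$$
A_0x_0=r-d_1,\qquad
x_\ell=\begin{cases}R_Ix_{\ell-1},&\nu=0,\\ S_\ell R_Ix_{\ell-1}-d_\ell,&\nu=1,\end{cases}\qquad 1\le\ell\le L. \tag{5}
$$

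**Lemma 1.** *System (5) has exactly one solution, and $x_0=B_0r$.*

*Proof.* The system is a forward recurrence in time, which gives existence and uniqueness. Put $r_\ell=A_\ell x_\ell+d_{\ell+1}$, so that $r_0=r$ and $x_L=B_Lr_L$. By (2),

$$
x_{\ell-1}=Q_\ell r_{\ell-1}+P_\ell R_Ix_{\ell-1},\qquad y_\ell:=R_\ell r_{\ell-1}=(I-S_\ell)R_Ix_{\ell-1}+d_\ell .
$$

The second equation of (5) thus reads $x_\ell=R_Ix_{\ell-1}-\nu y_\ell$. Hence

$$
r_\ell=(I-S_\ell)x_\ell+d_\ell=y_\ell-\nu(I-S_\ell)y_\ell=S_\ell^\nu R_\ell r_{\ell-1}.
$$

If $x_\ell=B_\ell r_\ell$, then $x_{\ell-1}=Q_\ell r_{\ell-1}+P_\ell(\nu y_\ell+B_\ell S_\ell^\nu y_\ell)=B_{\ell-1}r_{\ell-1}$. Downward induction completes the proof. ∎

Let $r^k=g-A_0u^k$, and let $x_\ell^k$ solve (5) with $r=r^k$. Then $u^{k+1}-u^k=x_0^k$ and $r^{k+1}=\sum_jD_jx_j^k$. The polynomials $x_\ell=\sum_k\eta^kx_\ell^k$ therefore solve

$$
A_0x_0=r^0+(\eta-1)\,d_1,\quad\text{together with the second equation of (5).} \tag{6}
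$$

This single forward recurrence encodes all iterations.

We now compute its propagators, starting from $T_0=\Phi_0$. For F-relaxation, let $s_\ell=x_0$ and $v_\ell=(\eta-1)I$, and define

$$
T_\ell(\eta)=T_{\ell-1}(\eta)^m+(\eta-1)H_\ell. \tag{7}
$$

For FCF-relaxation, let $s_\ell=(x_0,\dots,x_\ell)$, let $v_\ell$ be the column of $\ell$ blocks $(\eta-1)I,-I,\dots,-I$, and define

$$
T_\ell(\eta)=\begin{bmatrix}T_{\ell-1}(\eta)^m&v_\ell H_\ell\\ \begin{bmatrix}0&\cdots&0&F_\ell\end{bmatrix}&-H_\ell\end{bmatrix}. \tag{8}
$$

For time-dependent integrators, the $m$-th power stands for the time-ordered product over the $m$ subintervals.

**Lemma 2.** *Suppose that (6) holds on $(t-m^\ell,t]$, where $t\in G_\ell$, and that $r^0$ vanishes there. Then*

$$
s_\ell(t)=T_\ell(\eta)\,s_\ell(t-m^\ell)+v_{\ell+1}d_{\ell+1}(t).
$$

*Proof.* For $\ell=0$, this is the first equation of (6). For $\ell\ge1$, the function $d_\ell$ vanishes in the interior of the interval. Applying the claim for $\ell-1$ on its $m$ subintervals gives

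$$
s_{\ell-1}(t)=T_{\ell-1}^m\,s_{\ell-1}(t-m^\ell)+v_\ell d_\ell(t),\qquad d_\ell(t)=H_\ell x_\ell(t-m^\ell)+d_{\ell+1}(t).
$$

For $\nu=0$, this is the claim. For $\nu=1$, append the equation $x_\ell(t)=F_\ell x_{\ell-1}(t-m^\ell)-d_\ell(t)$. ∎

### 4.2 The exact convergence factor

In this section and the next, the integrators are independent of time. Extend the grids to all of $\mathbb Z$, and call $v$ *$\zeta$-periodic* if $v(t-M)=\zeta v(t)$. All operators above act on such functions, and $A_L$ acts as $I-\zeta\Phi_L$. Whenever this matrix is invertible, $E$ acts on the values at $t=0,\dots,M-1$ as an $Mq\times Mq$ matrix $\widehat E(\zeta)$. For $|\zeta|=1$, this is the space-time LFA symbol.

**Lemma 3.** *Let $\zeta\ne0$, with $I-\zeta\Phi_L$ invertible. For every $\eta$, the matrix $I-\eta\widehat E(\zeta)$ is singular if and only if $I-\zeta T_L(\eta)$ is singular. In particular, every nonzero eigenvalue of $T_L(0)$ is an eigenvalue of $\Phi_L$.*

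*Proof.* We work with $\zeta$-periodic functions, on which (5) is a square linear system. The algebra in the proof of Lemma 1 shows that $r$ determines every $r_\ell$ and every $x_\ell=B_\ell r_\ell$. Hence (5) is uniquely solvable, and $(I-A_0B_0)r=d_1$.

The matrices $I-A_0B_0$ and $I-B_0A_0$ have the same eigenvalues. Thus, $I-\eta\widehat E(\zeta)$ is singular exactly when $r=\eta d_1$ for some $r\ne0$. By unique solvability, this holds exactly when (6), with $r^0=0$, has a nonzero $\zeta$-periodic solution.

A solution on $(0,M]$ is determined by $s_L(0)$, which is arbitrary, and $s_L(M)=T_L(\eta)s_L(0)$ by Lemma 2. It extends $\zeta$-periodically exactly when $s_L(0)=\zeta s_L(M)$. This proves the equivalence, and the last claim is the case $\eta=0$. ∎

Writing $\rho$ for the spectral radius, we obtain the following.

**Theorem 1.** *Let $\Phi_0,\dots,\Phi_L$ be arbitrary time-independent $q\times q$ matrices with $\rho(\Phi_L)<1$, and let $\nu\in\{0,1\}$. The convergence factor of the V-cycle is*

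$$
\varphi=\sup\big\{|\eta|^{-1}:\ \rho(T_L(\eta))\ge1\big\}, \tag{9}
$$

*where $\sup\emptyset=0$. More precisely, $\beta=\sup_N\|E\|_2$ is finite, and for all $k\ge1$,*

$$
\varphi^k\le\sup_N\|E^k\|_2\le\sum_{j=0}^{\min(k,\,Mq-1)}\binom kj(2\beta)^j\varphi^{k-j}. \tag{10}
$$

*Proof.* The matrices $E^k$ are the finite sections of a block lower triangular Toeplitz operator with symbol $\widehat E^k$, which is analytic on the closed unit disc. The norm of a block Toeplitz operator is the maximum norm of its symbol on the unit circle [16]. Together with the maximum principle, this gives

$$
\sup_N\|E^k\|_2=\max_{|\zeta|\le1}\|\widehat E(\zeta)^k\|.
$$

The matrix $\widehat E(0)$ is strictly lower triangular, so Lemma 3 gives $\varphi=\max_{|\zeta|\le1}\rho(\widehat E(\zeta))$. The lower bound follows.

For the upper bound, write a Schur form of $\widehat E(\zeta)$ as a diagonal part, of norm at most $\varphi$, plus a strictly triangular part, of norm at most $2\beta$. In the expansion of its $k$-th power, every product with at least $Mq$ strictly triangular factors vanishes. This proves (10), and taking $k$-th roots gives (9). ∎

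The LFA symbol has size $m^Lq$, whereas $T_L$ has size $q$ for F-relaxation and $(L+1)q$ for FCF-relaxation. For $L=q=1$, (9) gives the known value $|\Phi_0|^{\nu m}|H_1|/(1-|\Phi_1|)$ [6, 8].

**Remark 1.** It is asked in [7, 9] whether two-level convergence always bounds multilevel convergence from below. It does not. Take $m=2$, $\nu=0$, and the scalars $\Phi_0=0$, $\Phi_1=0.6$, $\Phi_2=0$. The two-level method on the two finest grids has factor $1.5$. For three levels, $T_2(\eta)=0.36\,\eta(\eta-1)$ has modulus at most $0.72$ on the unit disc, so the factor is less than one.

### 4.3 Multilevel reduction analysis for systems

Suppose now that $\Phi_\ell=f_\ell(W)$ for rational functions $f_\ell$, as for Runge–Kutta schemes. A closed set $\Omega$ containing the spectrum of $W$ is a *complete $K$-spectral set* if

$$
\|\mathcal R(W)\|\le K\sup_{z\in\Omega}\|\mathcal R(z)\|
$$

for every matrix-valued rational function $\mathcal R$ bounded on $\Omega$. Three cases are known.

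1. If $U$ diagonalizes $W$, the spectrum is such a set with $K=\kappa(U)$.
2. If $W\in\mathcal W_\gamma$, then $\Omega_\gamma$ is such a set with $K=1$. This is the matrix-valued von Neumann inequality [17], applied to the contraction $I-W/\gamma$ or $(I-W)(I+W)^{-1}$.
3. For any $W$, the numerical range is such a set with $K=1+\sqrt2$ [18]. A recent preprint [19] obtains $K=2$.

For $z\in\Omega$, define

$$
a_\ell=|f_\ell(z)|,\qquad h_\ell=|f_{\ell-1}(z)^m-f_\ell(z)|,\qquad [n]_\ell=\sum_{i=0}^{n-1}a_\ell^i .
$$

We accumulate these quantities down the hierarchy and back up:

$$
\begin{aligned}
c_1&=h_1,& c_{\ell+1}&=[m]_\ell\,c_\ell+h_{\ell+1},\\
Y_L&=[N-\nu]_L\,c_L,& Y_\ell&=\max_{0\le i<m}\Big\{[i]_\ell\,c_\ell+a_\ell^i\big(\nu[m]_\ell\,c_\ell+a_\ell^{\nu m}Y_{\ell+1}\big)\Big\}.
\end{aligned}
$$

Finally, let $\sigma_N(z)=a_0^{\nu m}Y_1$.

**Theorem 2.** *Let $\Omega$ be a complete $K$-spectral set for $W$, let $\Phi_\ell=f_\ell(W)$ with $f_\ell$ rational and bounded on $\Omega$, and let $\nu\in\{0,1\}$. For all $L,N,k\ge1$,*

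$$
\|E_\Delta^k\|_2\le K\,m^{(L-1)/2}\,\sup_{z\in\Omega}\sigma_N(z)^k. \tag{11}
$$

*For $\Omega=\Omega_\gamma$, the supremum may be restricted to the boundary. At points where $a_1,\dots,a_L<1$,*

$$
\sigma_N(z)\le a_0^{\nu m}\max_{1\le\ell\le L}\Gamma_\ell,\qquad\text{where }\ \Gamma_\ell=\frac{c_\ell}{1-a_\ell}. \tag{12}
$$

*Proof.* The blocks of $E_\Delta^k$ are polynomials in the $f_\ell(W)$. Therefore, $\|E_\Delta^k\|_2\le K\sup_\Omega\|E_\Delta(z)^k\|_2$, where $E_\Delta(z)$ belongs to the scalar problem $W=z$. On $\Omega_\gamma$, the maximum principle reduces this supremum to the boundary. It remains to treat the scalar problem.

We claim that

$$
|E_\ell e+B_\ell w|\le Y_\ell\quad\text{on }G_\ell,\qquad 1\le\ell\le L,
$$

whenever $|e|\le1$, $|w|\le c_\ell$, and $w$ vanishes at the first $1+\nu$ points of $G_\ell$. For $\ell=L$, this follows from $E_L=0$ and the geometric sum for $A_L^{-1}w$. For $\ell<L$, (3) and (4) give

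$$
E_\ell e+B_\ell w=Q_{\ell+1}w+P_{\ell+1}\big(\nu R_{\ell+1}w+E_{\ell+1}e'+B_{\ell+1}w'\big),
$$

where $e'=S_{\ell+1}^\nu R_Ie$ and $w'=D_{\ell+1}e'+S_{\ell+1}^\nu R_{\ell+1}w$. Here,

$$
|R_{\ell+1}w|\le[m]_\ell\,c_\ell,\qquad |e'|\le a_\ell^{\nu m},\qquad |w'|\le a_\ell^{\nu m}c_{\ell+1},
$$

and $w'$ vanishes at the first $1+\nu$ points of $G_{\ell+1}$. At the $i$-th point after a C-point, $|Q_{\ell+1}w|\le[i]_\ell\,c_\ell$, and interpolation contributes the factor $a_\ell^i$. The claim follows by downward induction.

Applying the claim for $\ell=1$ to the pair $S_1^\nu e$, $D_1S_1^\nu e$ gives $\|E_\Delta\|_\infty\le\sigma_N$, and so $\|E_\Delta^k\|_\infty\le\sigma_N^k$.

The entries of $E_\Delta^k$ are unchanged when both time indices are shifted by $M$, that is, by $m^{L-1}$ points of $G_1$. In a given column, the entries whose row indices lie in one residue class thus reappear, in distinct columns, in the last row of that class. Hence $\|E_\Delta^k\|_1\le m^{L-1}\|E_\Delta^k\|_\infty$, and (11) follows from $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

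For (12), note that $Y_L\le\Gamma_L$, and that each term in the maximum defining $Y_\ell$ is a convex combination of $\Gamma_\ell$ and $Y_{\ell+1}$. ∎

**Remark 2.** Simultaneously diagonalizable matrices are polynomials in one diagonalizable matrix. Thus, (1) is exactly the case $L=k=1$ of (11), with $\Omega$ the spectrum. The level-dependent prefactor in (11) is paid once, not once per iteration.

For the rest of Section 4, assume that the $f_\ell$ are rational, with $|f_\ell|<1$ in the interior, $\Omega_\gamma^\circ$, of $\Omega_\gamma$. Let $T_\ell(z,\eta)$ and $\varphi(z)$ belong to the scalar problem $W=z$, and define

$$
\varphi_L(\gamma)=\sup_{z\in\Omega_\gamma^\circ}\varphi(z),\qquad \phi_\ell(z)=\frac{h_\ell}{1-a_\ell}.
$$

**Corollary 1.** *If the two-level factors $\phi_1,\dots,\phi_L$ are bounded on $\Omega_\gamma^\circ$, then for $\nu\in\{0,1\}$,*

$$
\lim_{k\to\infty}\Big(\sup_{W\in\mathcal W_\gamma}\sup_N\|E^k\|_2\Big)^{1/k}=\varphi_L(\gamma).
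$$

*Proof.* By von Neumann's inequality and continuity, the supremum over $W$ equals that over scalars $z\in\Omega_\gamma^\circ$. Since $1-a_\ell^m\le1-a_{\ell+1}+h_{\ell+1}$, we have $1+\Gamma_{\ell+1}\le(1+\Gamma_\ell)(1+\phi_{\ell+1})$, so all $\Gamma_\ell$ are bounded. By Theorem 2 and $\|P_1\|_2\le\sqrt m$, the constant $\beta$ is bounded uniformly in $z$. Now apply (10) with $q=1$. ∎

### 4.4 Time-dependent systems

For time-dependent operators, there is neither a Toeplitz structure nor a common basis of eigenvectors. However, (7) has a single block, so von Neumann's inequality makes $T_L$ a contraction on every coarsest interval, in one and the same norm. We write $e^k=u-u^k$ for the error.

**Theorem 3.** *Let $\nu=0$, and let $0<\psi<1$ with $\psi\ge\varphi_L(\gamma)$. Let $W_1,\dots,W_N\in\mathcal W_\gamma$ be arbitrary matrices on a common inner product space, and let $\Phi_\ell=f_\ell(W_n)$ throughout the $n$-th coarsest interval. For every initial guess and every $k\ge0$,*

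$$
\max_t\|e^k(t)\|\le\frac{C\,\psi^k}{\sqrt{1-\psi^2}}\sum_t\|r^0(t)\|, \tag{13}
$$

*where*

$$
C=\prod_{\ell=0}^{L-1}\tau_\ell^{2(m-1)},\qquad \tau_\ell=\max\Big\{1,\ \sup_{z\in\Omega_\gamma,\ |\eta|\le1/\psi}|T_\ell(z,\eta)|\Big\}<\infty .
$$

*In particular, $C$ is independent of $N$, $q$, and the $W_n$, and $C=1$ for $L=1$. Conversely, if (13) holds for some $\psi\in(0,1)$, with any $C$ independent of $N$ and the $W_n$, then $\psi\ge\varphi_L(\gamma)$.*

*Proof.* By (9) and continuity, $|T_L(z,\eta)|\le1$ for $z\in\Omega_\gamma$ and $|\eta|\le1/\psi$. For such $\eta$, von Neumann's inequality gives $\|T_L(W_n,\eta)\|\le1$, and $\|T_\ell(W_n,\eta)\|\le\tau_\ell$ for $\ell<L$.

Suppose first that $r^0$ is supported at one time, $t_0$. The solution of (6) vanishes before $t_0$, and $x_0(t_0)=r^0(t_0)$. For $t>t_0$, split $[t_0,t]$ into the maximal grid intervals that it contains. There are at most $2(m-1)$ of these on each level $\ell<L$.

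At the right endpoint of such an interval, of level $\ell$, we have $d_{\ell+1}=0$. Indeed, by maximality, any coarser interval ending there begins before $t_0$. By Lemma 2, $x_0(t)$ is then the product of the corresponding matrices $T_\ell$, applied to $r^0(t_0)$. By linearity, for any $r^0$,

$$
\Big\|\sum_j\eta^jx_0^j(t)\Big\|\le C\sum_{t'}\|r^0(t')\|,\qquad|\eta|=1/\psi .
$$

Parseval's identity on this circle gives

$$
\sum_j\psi^{-2j}\|x_0^j(t)\|^2\le C^2\Big(\sum_{t'}\|r^0(t')\|\Big)^2 .
$$

Since $e^k=\sum_{j\ge k}x_0^j$, the Cauchy–Schwarz inequality yields (13).

For the converse, take $W_n=z\in\Omega_\gamma^\circ$, and let $r^0$ be the unit impulse at time zero. Then $\sum_j\eta^jx_0^j(MN)=T_L(z,\eta)^N$. As $x_0^j=e^j-e^{j+1}$, (13) bounds this sum independently of $N$ for each $|\eta|<1/\psi$. Thus, $|T_L(z,\eta)|\le1$ on that disc. Because $|T_L(z,0)|=|f_L(z)|<1$, the maximum principle makes the inequality strict, so $\varphi(z)\le\psi$. ∎

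For a zero initial guess, $r^0=g$. The sum in (13) is then the same quantity that bounds the solution of sequential time stepping.

**Remark 3.** The coefficients may also vary inside the coarsest intervals. Suppose that each integrator on the $n$-th of them is within $\delta_n\le1$ of $f_\ell(W_n)$ in norm. The $T_\ell$ are polynomials in the integrators, so they change by $O(\delta_n)$. At most $M$ of them occur on each coarsest interval. Hence, (13) holds with an additional factor $\exp(C'\sum_n\delta_n)$, where $C'$ depends only on $m$, $L$, and $\psi$.

For FCF-relaxation, we obtain a two-level result, whose factor we do not claim to be sharp.

**Proposition 1.** *Let $L=\nu=1$, and let the integrators be as in Theorem 3. If $0<\psi<1$ and $\phi_1+h_1+\phi_1h_1\le\psi$ on $\Omega_\gamma^\circ$, then (13) holds with $C=\sqrt{2+\psi}$.*

*Proof.* Put $p=1/\psi$ and $c=\sqrt{1+\psi}$. In the variables $(x_0,\,c(x_0-x_1))$, the matrix (8) becomes

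$$
\begin{bmatrix}\Phi_1+\eta H_1&(1-\eta)H_1/c\\ c\,\eta H_1&-\eta H_1\end{bmatrix}.
$$

For scalar $z\in\Omega_\gamma^\circ$ and $|\eta|\le p$, its entries are bounded in modulus by those of

$$
Z=\begin{bmatrix}a_1+ph_1&\sqrt{p(1+p)}\,h_1\\ \sqrt{p(1+p)}\,h_1&ph_1\end{bmatrix}.
$$

The diagonal of $I-Z$ is nonnegative, and

$$
\det(I-Z)=(1-a_1)\big(1-p(\phi_1+h_1+\phi_1h_1)\big)\ge0 .
$$

Since $Z$ is symmetric with nonnegative entries, $\|Z\|\le1$. By the matrix-valued von Neumann inequality, the transformed propagator is a contraction for every $W_n$.

An impulse $r^0(t_0)$ reaches the first point of $G_1$ at or after $t_0$ with $\|x_0\|\le\|r^0(t_0)\|$ and $x_1=0$. Its transformed state thus has norm at most $\sqrt{1+c^2}\,\|r^0(t_0)\|$. Between points of $G_1$, $x_0$ is propagated by the contractions $\Phi_0$. The Parseval argument of Theorem 3 now applies. ∎

## 5 Investigating MGRIT convergence for implicit Euler

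We now take $m=2$ and $f_\ell(z)=(1+2^\ell z)^{-1}$, which is implicit Euler with rediscretization, as in [5]. Then

$$
H_\ell=-\frac{z_\ell^2}{(1+z_\ell)^2(1+2z_\ell)},\qquad z_\ell=2^{\ell-1}z. \tag{14}
$$

Two-level convergence of this scheme for imaginary eigenvalues has been observed before [7, 20]. The lower bound in part 1 below is a V-cycle form of the poor correction of characteristic components analysed in [8]. We read $1/\gamma$ as zero when $\gamma=\infty$.

**Theorem 4.** *For implicit Euler with factor-2 coarsening, the following hold. Parts 1–3 apply to both F- and FCF-relaxation, and their norm bounds to time-independent $W$ and all $N,k\ge1$.*

1. *For all $L$ and $\gamma$, $\ \varphi_L(\gamma)\ge(2^L-1)/(2^L+1/\gamma)$.*
2. *For two levels, $\varphi_1(\gamma)=1/(2+1/\gamma)$, and $\|E_\Delta^k\|_2\le\varphi_1(\gamma)^k$ for every $W\in\mathcal W_\gamma$.*
3. *For three levels, $3/4\le\varphi_2(\infty)\le\theta:=(5+2\sqrt7)/12<0.858$, and $\|E_\Delta^k\|_2\le\sqrt2\,\theta^k$ for every $W\in\mathcal W_\infty$.*
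4. *With F-relaxation, $\varphi_L(\infty)>1$ for every $L\ge3$. With FCF-relaxation, $\varphi_L(\infty)>1$ for all sufficiently large $L$.*

*Proof.* On the boundary of $\Omega_\gamma$, write $s=|z|^2$. Then $\operatorname{Re}z=s/(2\gamma)$, and

$$
a_\ell^{-2}=1+2^\ell(2^\ell+1/\gamma)s. \tag{15}
$$

*Part 1.* At $z=0$, all $H_\ell$ vanish, and $T_L$ is triangular with diagonal $(1,0,\dots,0)$. Let $\tau(z,\eta)$ continue its simple eigenvalue $1$. The parameter $\eta$ enters $T_L$ only through $(\eta-1)H_\ell=O(z^2)$. Hence, for bounded $\eta$ and a constant $b$,

$$
\tau(z,\eta)=\tau(z,1)+(\eta-1)bz^2+O(z^3).
$$

The first row of $T_L(z,1)$ shows that $\tau(z,1)=f_0^M$, and Lemma 3 shows that $\tau(z,0)=f_L$. Therefore,

$$
\tau=f_L+\eta(f_0^M-f_L)+O(z^3)=f_L-\eta\binom M2z^2+O(z^3).
$$

On the boundary, $z^2=-s+O(s^{3/2})$. For real $\eta$, (15) then gives

$$
|\tau|=1+\tfrac12Ms\big(\eta(M-1)-M-1/\gamma\big)+O(s^{3/2}).
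$$

If $\eta>(M+1/\gamma)/(M-1)$, then $|\tau|>1$ for small $s>0$, and hence also at nearby interior points. Part 1 follows from (9).

*Part 2.* On the boundary, $h_1=s\,a_0^2a_1$. For $s>0$, (15) and $\sqrt{1+x}\le1+x/2$ give

$$
\Gamma_1=\frac{1+\sqrt{1+(4+2/\gamma)s}}{(4+2/\gamma)\big(1+(1+1/\gamma)s\big)}\le\frac1{2+1/\gamma}.
$$

Also, $\sigma_N(0)=0$. Theorem 2 gives the norm bound, and Theorem 1 then bounds $\varphi_1(\gamma)$ from above. Part 1 gives equality.

*Part 3.* Let $z\ne0$ be imaginary, and write $a=a_2$. By (14) and (15),

$$
h_2=(1-a_1^2)\,a,\qquad 1-a_1^2=\frac{1-a^2}{1+3a^2}.
$$

Using $\Gamma_1\le1/2$, we find

$$
\Gamma_2=\frac{(1-a_1^2)\Gamma_1+h_2}{1-a}\le\frac{(1+a)(\frac12+a)}{1+3a^2}\le\theta .
$$

The last step holds because $(3\theta-1)a^2-\frac32a+\theta-\frac12$ has a positive leading coefficient and zero discriminant. Theorems 1 and 2 give the upper bounds, and part 1 gives the lower bound.

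Part 4 is proved in the Appendix. ∎

Each pair of adjacent levels is a rescaled two-level problem, so $\phi_\ell\le1/2$ by part 2, and Corollary 1 applies. Thus, with F-relaxation, the V-cycle converges uniformly over all dissipative problems and all $N$ if and only if it has at most three levels.

Theorem 4 also accounts for computations reported in [5].

- For advection with $\gamma=0.2$, the exact two-level factor is $1/7\approx0.14$. The ten-iteration average reported there for F-relaxation is $0.13$.
- For three levels, part 1 gives the lower bound $1/3$. Its square, $0.11$, agrees with the reported squared V-cycle average for F-relaxation.
- For elasticity with factor-2 coarsening, two-level averages bounded by $0.5$ were observed. Part 2 proves $\|E_\Delta^k\|_2\le2^{-k}$ in the energy norm, for all meshes, time steps, and material parameters.

Finally, let the operators $W_n\in\mathcal W_\infty$ be arbitrary, as in Theorem 3. Parareal then satisfies

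$$
\max_t\|e^k(t)\|\le\frac2{\sqrt3}\,2^{-k}\sum_t\|r^0(t)\|,
$$

and the rate $1/2$ cannot be improved. The three-level V-cycle with F-relaxation satisfies (13) with $\psi=\theta$ and $C=1$, since $|T_1|\le1$ for $|\eta|\le2$.

For two-level FCF-relaxation, we have $h_1\le y/(2(1+y^2))\le1/4$ at $z=\pm\imath y$ with $y>0$, and hence $h_1\le1/4$ on the half-plane. Proposition 1 therefore applies with $\psi=7/8$.

## 6 Conclusions

The whole history of a linear MGRIT V-cycle is generated by one time-stepping scheme, whose propagator is given by (7) or (8). For time-independent integrators with a stable coarsest one, the stability of this scheme determines the long-time convergence factor exactly, at any depth. For rational functions of a dissipative operator, reduction analysis needs no diagonalization and no condition number in the energy norm. With F-relaxation, its scalar predictions persist under arbitrary changes of the operator between coarsest intervals.

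We have not treated F- or W-cycles. For FCF-relaxation, the time-dependent result is limited to two levels, and we have not determined the number of levels at which the implicit Euler factor first exceeds one.

## Appendix: Divergence of deep V-cycles

We prove part 4 of Theorem 4. By (9) and continuity, it suffices to find, for each $L$ in question, an imaginary $z$ and an $\eta$ with $|\eta|\le1$ and $\rho(T_L(z,\eta))>1$.

**F-relaxation.** Take $z=\imath/4$ and $\eta=\imath$. Then $T_0=(16-4\imath)/17$, and (7) gives the following values, rounded to four decimals.

| $\ell$ | $H_\ell$ | $T_\ell$ |
|---|---|---|
| 1 | $(44-62\imath)/1445$ | $0.8429-0.3696\imath$ |
| 2 | $-(1+7\imath)/50$ | $0.7339-0.5030\imath$ |
| 3 | $-(2+\imath)/10$ | $0.5856-0.8383\imath$ |
| 4 | $(-76+32\imath)/425$ | $-0.2563-1.2360\imath$ |

Thus, $|T_3|>1.02$ and $|T_4|>5/4$. For $\ell\ge5$, (14) gives $|H_\ell|\le1/(2|z_\ell|)\le1/8$. By induction, $|T_\ell|\ge(5/4)^2-\sqrt2/8>5/4$ for all such $\ell$.

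**FCF-relaxation.** Let $z=\imath\xi/M$, with $\xi>0$ small, and let $|\eta|\le1$. All implied constants below are independent of $L$, $\xi$, and $\eta$.

Put $w=f_0(z)$, and divide each $x_\ell(t)$ by $w^t$. This replaces $\Phi_0$ by $1$, and multiplies $F_\ell$, $H_\ell$, and $T_\ell$ by $w^{-2^\ell}=1+2z_\ell+O(z_\ell^2)$. Marking the scaled quantities by tildes, we have

$$
\widetilde F_\ell=1+O(z_\ell^2),\qquad \widetilde H_\ell=-z_\ell^2+2z_\ell^3+O(z_\ell^4),\qquad |z_\ell|=\xi\,2^{\ell-1-L}.
$$

Let $J_\ell$ be given by (8) with $\Phi_0=F_j=1$ and $H_j=0$. By induction, $J_\ell\mathbf 1=\mathbf 1$, $\|J_\ell\|_\infty=1$, and $J_\ell^2=\mathbf 1\mathbf e_0^T$, where $\mathbf e_0$ is the first unit vector. The deviations $\epsilon_\ell=\|\widetilde T_\ell-J_\ell\|_\infty$ satisfy $\epsilon_0=0$ and

$$
\epsilon_\ell\le2\epsilon_{\ell-1}+\epsilon_{\ell-1}^2+C_0\,\xi^24^{\ell-L}
$$

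for an absolute constant $C_0$. If $4C_0\xi^2\le1$, induction gives $\epsilon_\ell\le4C_0\,\xi^24^{\ell-L}$.

The resolvent

$$
(\tau I-J_L)^{-1}=\tau^{-1}I+\tau^{-2}J_L+\tau^{-2}(\tau-1)^{-1}J_L^2
$$

is bounded on $|\tau-1|=1/2$, uniformly in $L$. For small $\xi$, the spectral projection of $\widetilde T_L$ inside this circle is therefore $\mathbf 1\mathbf e_0^T+O(\xi^2)$, and has rank one. Hence, $\widetilde T_L$ has an eigenvalue $\widetilde\tau$ with an eigenvector $\mathbf 1+O(\xi^2)$, which we scale to have first entry $1$.

Start the scaled recurrence (6), with $r^0=0$, from this eigenvector. Following the binary expansion of $t<M$, Lemma 2 reaches time $t$ using at most one matrix $\widetilde T_j$ per level. Since $\sum_j\epsilon_j=O(\xi^2)$, we obtain $\widetilde x_\ell(t)=1+O(\xi^2)$ for all $t\in G_\ell$ with $t<M$. Summing the first equation of (6) over $0<t\le M$ gives

$$
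\begin{aligned}
\widetilde\tau&=1+(\eta-1)\Big(\sum_{\ell=1}^L2^{L-\ell}\widetilde H_\ell+O(\xi^4)\Big)\\
&=1+(\eta-1)\Big(\frac{\xi^2}2\big(1-M^{-1}\big)-\frac{\imath\xi^3}3\big(1-M^{-2}\big)+O(\xi^4)\Big).
\end{aligned}
$$

Now let $M\ge\xi^{-3}$, and choose $\eta=1-\xi^2/9+\imath\xi/3$, which lies in the open unit disc. Then

$$
\operatorname{Re}\widetilde\tau=1+\frac{\xi^4}{18}+O(\xi^5),\qquad |w|^M\ge1-\frac{\xi^2}{2M}\ge1-\frac{\xi^5}2 .
$$

For a fixed, sufficiently small $\xi$, the eigenvalue $w^M\widetilde\tau$ of $T_L$ therefore has modulus greater than one for every $L$ with $2^L\ge\xi^{-3}$. ∎
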